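# The value of a known labeling for proper agnostic learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels are deterministic, a learner that must output a member of a class $H$ faces two unknowns, the labeling function and the marginal distribution. We ask how many examples it would save if the entire labeling function were revealed in advance. The answer turns out to be the same for all classes. If $H$ has VC-dimension $d$, then, up to universal constant factors, the sample complexity of properly learning $H$ is its sample complexity with a known labeling plus $(d+\log(1/\delta))/\epsilon$. Moreover, every ERM algorithm attains this bound. Thus, although ERM can be far from optimal under deterministic labels, it is optimal among proper learners for every class, accuracy and confidence. We also determine the optimal proper error rate of every class, at every sample size, as an explicit Rademacher average. None of these characterizations loses a logarithmic factor.

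## 1. Introduction

We study proper learning of a binary hypothesis class $H$ when the labels are given by a deterministic function that need not belong to $H$. A sample plays two roles in this setting. It shows some values of the labeling function, and it indicates which regions of the domain carry weight. In some applications the first role is redundant. For example, when a large trained predictor is to be replaced by a small or interpretable one, the label of any point can be computed at will. Data is then needed only to decide which mistakes the small predictor can afford. It is natural to expect that this makes the task much cheaper.

Ben-David and Urner (2014) showed that properness is costly under deterministic labels. Some classes can be learned from $\tilde O(d/\epsilon)$ examples, but need order $d/\epsilon^2$ examples to be learned properly. To identify the classes that are slow for proper learners, they give the labeling function to the learner and apply a lower bound of Ben-David and Ben-David (2011) for the resulting easier problem. We ask *how much this step gives away*.

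In the neighboring settings it can give away everything, as Table 1 indicates. An unrestricted learner that knows the labeling function needs no examples, since it can output the Bayes classifier. The same holds for a proper learner of the class of all functions on $d$ points, which otherwise needs order $d/\epsilon^2$ examples when the labels are noisy.

Table 1: The largest saving, beyond a constant factor, from revealing the labeling function

| | Unrestricted learners | Proper learners |
|---|---|---|
| Probabilistic labels | $d/\epsilon^2$ | $d/\epsilon^2$ |
| Deterministic labels | $d/\epsilon^2$ | $d/\epsilon$ **(this paper)** |

The remaining case behaves differently. Our main result, Theorem 17, is that every class of VC-dimension $d\ge1$ satisfies

$$m^{\rm ERM}(\epsilon,\delta)\ \asymp\ m^{\rm prop}(\epsilon,\delta)\ \asymp\ m^{\rm known}(\epsilon,\delta)+\frac{d+\ln(1/\delta)}{\epsilon}.$$

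The three quantities are the sample complexities of the worst ERM algorithm, of the best proper learner, and of the best proper learner that is told the labeling. The constants do not depend on the class. So ignorance of an arbitrarily complicated labeling costs a proper learner only as much as realizable learning does. Everything beyond that is the cost of not knowing the marginal. In particular, unlimited label queries cannot reduce the number of random draws any further.

We also compute the common value. For $N\ge d$ examples, the optimal expected excess error of proper learning is, up to constants, a worst-case Rademacher average in which each hypothesis is penalized by its excess empirical error (Theorem 13). This rate is not determined by the VC-dimension and the diameter of the class. Among classes for which both are of order $d$, the coefficient of $1/\sqrt N$ ranges from $\sqrt{\log d/d}$ to $\sqrt d$ (Example 14).

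The main work is to prove a lower bound for an arbitrary class without hiding any labels. We do this by randomly reweighting a distribution. We show that every learner loses a constant fraction of the amount by which the reweighting lowers the approximation error. We then show that, up to an additive term of order $d$, the same amount controls both the logarithm of the growth function and the error of ERM.

## 2. Related work

The known labeling (KLCL) model is due to Ben-David and Ben-David (2011). For a VC class that does not shatter the set of points on which its members disagree, they prove a lower bound of order $\ln(1/\delta)/(k\epsilon^2)$ for small $\epsilon$, where $k\le d$ is a parameter of the class. Ben-David and Urner (2014) deduce that proper learning needs either $\tilde O(1/\epsilon)$ or $\Omega(1/\epsilon^2)$ examples, with constants that depend on the class. They also prove an $\Omega(d/\epsilon^2)$ bound for the class $H_d$ of functions with at most $d$ ones, and for classes that set-shatter $d$ infinite sets. For a general class, these results leave a gap to the VC upper bound that can be of order $d^2$.

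Later work on deterministic labels has concentrated on improper learners. Bousquet and Zhivotovskiy (2021) extend the fast rates for classes of finite diameter $D$ to bounded noise. Ben-David et al. (2026) show that the worst-case sample complexity for given $d$ and $D$ is $\tilde\Theta(d^{2/3}D^{1/3}/\epsilon)$. Boix-Adserà (2024) studies known labelings as a model of distillation, and shows that distillation can be much cheaper than learning. Our results limit this advantage for VC classes. We do not know of an earlier general upper bound on the sample complexity of ERM in terms of that of the known labeling problem.

Optimality of ERM among proper learners should not be taken for granted. In the realizable case, halfspaces have a proper learner that beats the worst ERM by a factor of $\log(1/\epsilon)$ (Bousquet et al., 2020). With a known labeling, ERM is a form of sample average approximation for a linear objective. Yang and Yuan (2026) study the local minimax behavior of that method.

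Our upper bounds belong to the theory of localized and offset Rademacher averages (Bartlett et al., 2005; Koltchinskii, 2006; Liang et al., 2015; Zhivotovskiy and Hanneke, 2018). Liang et al. also use offset averages in a lower bound for regression. Several tools in our lower bounds are borrowed as well. The reweighting is the transition law of the branching diffusion of Feller (1951), and resembles the Bayesian bootstrap of Rubin (1981). Lemma 7 is a Lindeberg replacement for the soft maximum, as in Chatterjee (2005), combined with self-concordance in the sense of Bach (2010). Step 1 of Theorem 9 adapts a bound of Hazan and Jaakkola (2012). Lemma 15 quantifies the familiar principle that distant near-minimizers cause slow rates (Mendelson, 2008).

## 3. Definitions

Throughout, $\mathcal X$ is a domain with at least two points, and $H\subseteq\{0,1\}^{\mathcal X}$ has VC-dimension $1\le d<\infty$. We take $\mathcal X$ to be countable, only to avoid questions of measurability. Every distribution $P$ consists of a marginal $P_{\mathcal X}$ and a labeling $l:\mathcal X\to\{0,1\}$. We write $\mathrm{Err}_P(h)=P_{\mathcal X}(h\ne l)$ and

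$$\mathrm{opt}_P(H)=\inf_{h\in H}\mathrm{Err}_P(h),\qquad \mathrm{exc}_P(h)=\mathrm{Err}_P(h)-\mathrm{opt}_P(H).$$

For a sample $S$, the symbols $\mathrm{Err}_S$ and $\mathrm{exc}_S$ refer to its empirical distribution. An *empirical minimizer* is an $h\in H$ with $\mathrm{exc}_S(h)=0$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

A *proper learner* maps a labeled sample to a member of $H$, possibly at random. A *known-label learner* does the same, but also receives the whole function $l$.

**Definition 1 (Sample complexities)** *Let $m^{\rm prop}(\epsilon,\delta)$ be the least sample size at which some proper learner has, for every $P$, excess error at most $\epsilon$ with probability at least $1-\delta$. Define $m^{\rm known}(\epsilon,\delta)$ in the same way for known-label learners. Let $m^{\rm ERM}(\epsilon,\delta)$ be the least $m$ such that, for every $P$ and every sample size $N\ge m$, with probability at least $1-\delta$ all empirical minimizers have excess error at most $\epsilon$.*

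**Definition 2 (Error rates)** *Let $\epsilon^{\rm prop}(N)=\inf_{\mathcal A}\sup_P\mathbb E\,\mathrm{exc}_P(\mathcal A(S))$, where $S\sim P^N$ and $\mathcal A$ ranges over proper learners. Let $\kappa(N)$ be the same quantity for known-label learners. Let*
$$\epsilon^{\rm ERM}(N)=\sup_P\mathbb E\sup\{\mathrm{exc}_P(h):h\in H,\ \mathrm{exc}_S(h)=0\}.$$

Clearly $m^{\rm known}\le m^{\rm prop}\le m^{\rm ERM}$ and $\kappa\le\epsilon^{\rm prop}\le\epsilon^{\rm ERM}$.

**Definition 3 (Offset average)** *For $\lambda>0$ and independent uniform signs $\sigma_i$, let*
$$\rho(N,\lambda)=\sup_S\ \mathbb E_\sigma\max_{h\in H}\Big[\sum_{i=1}^N\sigma_ih(x_i)-\lambda N\,\mathrm{exc}_S(h)\Big].$$
*Here $S=((x_i,y_i))_{i\le N}$ ranges over the samples in which no point appears with both labels.*

It is convenient to encode labels as signs. For $w\in\mathbb R^{\mathcal X}$ with $\|w\|=\sum_x|w_x|<\infty$, put

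$$\phi(w)=\sup_{h\in H}\langle w,h\rangle .$$

This function is convex, positively homogeneous and $1$-Lipschitz. We call $w$ *compatible* with $l$ if $(2l(x)-1)w_x\ge0$ for all $x$. If $w\ne0$ is compatible with $l$, and $P$ has marginal $|w|/\|w\|$ and labeling $l$, then

$$\phi(w)-\langle w,h\rangle=\|w\|\,\mathrm{exc}_P(h).\tag{1}$$

For a sample $S$, let $s_i=(2y_i-1)\mathbf 1_{x_i}$, where $\mathbf 1_x$ is the unit vector at $x$. Put $Z=\sum_is_i$ and $\Sigma=\sum_i\sigma_is_i$. By (1),

$$\rho(N,\lambda)=\sup_S\big[\mathbb E_\sigma\,\phi(\lambda Z+\Sigma)-\phi(\lambda Z)\big].\tag{2}$$

We will use the following monotonicity fact.

**(M)** If $U_0,U_1,\dots$ are independent centered random vectors, then $\mathbb E\phi(w+\sum_ka_kU_k)$ is nondecreasing in each $a_k\ge0$.

Indeed, this function is convex in $a_k$, and by Jensen's inequality it is smallest at $a_k=0$.

## 4. Lower bounds for learning with a known labeling

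### 4.1. Random reweighting

All vectors in this section are finitely supported.

**Definition 4 (Reweighting)** *For a vector $w$ and $t>0$, let $w^{(t)}$ be the random vector with coordinates*
$$w^{(t)}_x=\mathrm{sign}(w_x)\;t\sum_{j=1}^{\nu_x}E_{x,j}.$$
*Here $\nu_x$ is Poisson with mean $|w_x|/t$, the $E_{x,j}$ are exponential with mean $1$, and all these variables are independent. Put*
$$G_t(w)=\mathbb E\phi(w^{(t)})-\phi(w),\qquad J(n)=\sup_{\|w\|\le n}G_1(w).$$

Reweighting preserves compatibility with a labeling. It satisfies $\mathbb Ew^{(t)}=w$ and $\mathbb E\|w^{(t)}\|=\|w\|$, so $0\le G_t(w)\le2\|w\|$. For $z\ge0$,

$$\mathbb E\exp(-z|w_x^{(t)}|)=\exp\Big(-|w_x|\frac{z}{1+tz}\Big).$$

Composing two such transforms shows that $(w^{(s)})^{(t)}$ has the law of $w^{(s+t)}$. Also, $(aw)^{(at)}$ has the law of $a\,w^{(t)}$ for $a>0$. Therefore

$$G_{s+t}(w)=G_s(w)+\mathbb E\,G_t(w^{(s)}),\qquad G_{at}(aw)=a\,G_t(w).\tag{3}$$

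In particular, $G_t(w)$ is nondecreasing in $t$.

**Lemma 5** *Let $n\ge1$ and $m=4e^4n$. If $\|w\|=m$, then $G_1(w)\le2m\kappa(n)+C$.*

**Proof** Fix a labeling $l$ compatible with $w$. Fix also a known-label learner whose expected excess error on $n$ examples is always at most $\kappa'$. Let $\theta=w^{(1)}$. We view $\theta$ as a sum of *atoms*. Atom $i$ has a location $x_i$ and an exponential weight $E_i$, and contributes $E_i\,\mathrm{sign}(w_{x_i})\mathbf 1_{x_i}$.

Put $\eta=1/(e^4-1)$. Given the atoms, let each atom $i$ independently emit $K_i$ copies of $x_i$, where $K_i$ is Poisson with mean $\eta E_i$. Integrating over $E_i$ gives

$$\Pr[K_i\ge k]=\Big(\frac{\eta}{1+\eta}\Big)^k=e^{-4k},\qquad \mathbb E[E_i\mid K_i=k]=\frac{k+1}{1+\eta}.$$

List all the copies in random order. If there are at least $n$, let $\hat h$ be the output of the learner on $l$ and the first $n$ copies, labeled by $l$. Otherwise let $\hat h$ be a fixed member of $H$. We estimate $\mathcal R=\mathbb E[\phi(\theta)-\langle\theta,\hat h\rangle]$ from both sides.

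*Step 1: $\mathcal R\le m\kappa'+C$.* Given $\theta\neq0$ and the number of copies, the copies are i.i.d. from $|\theta|/\|\theta\|$. The number of atoms with $K_i\ge1$ is Poisson with mean $4n$. By the Chernoff bound, there are fewer than $n$ copies with probability at most $e^{-4n}(4e)^n\le e^{-n}$. Moreover $\mathbb E\|\theta\|^2=m^2+2m\le4m^2$. Now (1) and the Cauchy–Schwarz inequality give
$$\mathcal R\le m\kappa'+2me^{-n/2}\le m\kappa'+C.$$

*Step 2: $\mathcal R\ge G_1(w)/2$.* For $k\ge0$, let
$$U_k=\sum_{i:K_i=k}\mathrm{sign}(w_{x_i})\mathbf 1_{x_i}.$$
By Poisson thinning these vectors are independent. For a nonnegative sequence $a$ of at most linear growth, define
$$F(a)=\mathbb E\,\phi\Big(w+\sum_{k\ge0}a_k(U_k-\mathbb EU_k)\Big).$$
The series converges absolutely in $L_1$. Hence $F$ is convex and, by (M), nondecreasing in the coordinatewise order.

The multiset of copies is determined by $(U_k)_{k\ge1}$. Given these vectors, $\hat h$ is therefore independent of $\theta$. Since $\mathbb E\theta=w$,
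$$\mathbb E\big[\theta\mid (U_k)_{k\ge1}\big]=w+\sum_{k\ge1}\frac{k+1}{1+\eta}(U_k-\mathbb EU_k).$$
It follows that $\mathbb E\langle\theta,\hat h\rangle\le F(a)$, where $a_0=0$ and $a_k=(k+1)/(1+\eta)\le2k$ for $k\ge1$.

Next, group the atoms by the value of $\lfloor E_i/4\rfloor$ instead of $K_i$. These two variables have the same law, so the resulting vectors $(U'_k)_{k\ge0}$ have the same joint law as $(U_k)_{k\ge0}$. Let
$$b_k=\mathbb E\big[E_i\mid\lfloor E_i/4\rfloor=k\big]\in[4k,4k+4].$$
The conditional mean of $\theta$ given $(U'_k)_{k\ge0}$ is $w+\sum_kb_k(U_k'-\mathbb EU_k')$. By Jensen's inequality, $F(b)\le\mathbb E\phi(\theta)$. Since $a\le b/2$,
$$\mathbb E\langle\theta,\hat h\rangle\le F(b/2)\le\tfrac12F(0)+\tfrac12F(b)\le\tfrac12\phi(w)+\tfrac12\mathbb E\phi(\theta).$$
This proves Step 2. Combining the two steps and letting $\kappa'$ decrease to $\kappa(n)$ gives the lemma. ■

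We need the same bound for vectors of smaller norm. The usual remedy is to put the spare weight on a point where all hypotheses agree, but such a point may not exist. We use (3) instead.

**Theorem 6** *For every $n\ge1$, we have $J(n)\le C(n\kappa(n)+1)$.*

**Proof** Let $m=4e^4n$, and let $A=2m\kappa(n)+C$ be the bound of Lemma 5. Define
$$\Gamma(t,w)=G_t(w)-A\big(t+\|w\|/m\big),\qquad\Gamma^*=\sup_{0<t\le1}\ \sup_w\ \Gamma(t,w).$$
We show that $\Gamma^*\le0$. Note that $\Gamma(t,0)\le0$. For $w\ne0$, put $\tau=\|w\|/m$. By (3) and Lemma 5,
$$G_\tau(w)=\tau\,G_1(w/\tau)\le A\tau.$$
If $t\le\tau$, this gives $\Gamma(t,w)\le0$. If $\tau<t\le1$, then $\Gamma(t,w)\le2\|w\|\le2m$. Thus $\Gamma^*$ is finite. In the second case, (3) also gives
$$\Gamma(t,w)\le\mathbb E\,\Gamma(t-\tau,w^{(\tau)}).$$
The vector $w^{(\tau)}$ is zero with probability $e^{-m}$. Altogether, $\Gamma^*\le(1-e^{-m})\max\{\Gamma^*,0\}$, which forces $\Gamma^*\le0$. Taking $t=1$, we get $G_1(w)\le2A$ whenever $\|w\|\le m$. ■

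### 4.2. The growth function as a lower bound

Rademacher noise can reverse the sign of a coordinate, whereas reweighting cannot. The next lemma compares the two at the price of an entropy term. Let $\mu_p$ be the law of a sum of a Poisson($p$) number of independent exponentials with mean $1$.

**Lemma 7** *Let $V\subset\mathbb R^N$ be finite and nonempty, with $|v_i-v_i'|\le1$ for all $v,v'\in V$ and all $i$. Let $(a_v)_{v\in V}$ be real numbers. Let $0<p\le1$, and let $Y_1,\dots,Y_N$ be i.i.d. from $\mu_p$. Then*
$$\mathbb E\max_{v\in V}\Big[a_v+\frac{\sqrt p}{8}\sum_i\sigma_iv_i\Big]\le\mathbb E\max_{v\in V}\Big[a_v+\sum_i(Y_i-p)v_i\Big]+\ln|V|.$$

**Proof** The function $\Phi(z)=\ln\sum_v\exp(a_v+\langle z,v\rangle)$ exceeds $\max_v[a_v+\langle z,v\rangle]$ by an amount in $[0,\ln|V|]$. It suffices to show that $\mathbb E\Phi$ does not decrease when one coordinate $\sqrt p\,\sigma_i/8$ is replaced by $Y_i-p$.

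Let $f$ be $\Phi$ as a function of coordinate $i$, with the other coordinates fixed. Then $f''$ and $f'''$ are the second and third central moments of $v_i$ under a probability distribution on $V$. Hence $|f'''|\le f''$, and so
$$e^{-|z|}f''(0)\le f''(z)\le e^{|z|}f''(0).$$
Let $r(z)=f(z)-f(0)-zf'(0)$, which is nonnegative. Integrating twice gives $r(z)\le f''(0)z^2$ for $|z|\le1$, and $r(z)\ge r(1)\ge f''(0)/e$ for $z\ge1$. Furthermore,
$$\Pr[Y_i-p\ge1]\ge(1-e^{-p})e^{-2}\ge\frac{p}{2e^2}.$$
Therefore
$$\mathbb E\,r(Y_i-p)\ge\frac{pf''(0)}{2e^3}\ge\frac{pf''(0)}{64}\ge\mathbb E\,r(\sqrt p\,\sigma_i/8).$$
Both variables are centered, so the same inequality holds with $f$ in place of $r$. ■

For a finite $T\subseteq\mathcal X$, let $H_T$ be the set of restrictions of members of $H$ to $T$. Put $L_T=\ln|H_T|$ and $L(n)=\max_{|T|\le n}L_T$. Thus $L$ is the logarithm of the growth function.

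**Lemma 8** *1.) For $N\ge n\ge1$, we have $L(N)\le L(n)+2d\ln(N/n)$.*

*2.) If $T_q$ contains each point of $T$ independently with probability $q>0$, then $\mathbb EL_{T_q}\ge L_T-2d\ln(1/q)$.*

**Proof** Let $n_x$ be the number of unordered pairs in $H_T$ that differ exactly at $x$. Then $|H_{T\setminus\{x\}}|=|H_T|-n_x$ and $n_x\le|H_T|/2$. The one-inclusion graph bound of Haussler et al. (1994) states that $\sum_{x\in T}n_x\le d|H_T|$. Since $-\ln(1-z)\le2z$ on $[0,1/2]$, we obtain
$$\sum_{x\in T}\big(L_T-L_{T\setminus\{x\}}\big)\le2d.$$
This implies $L(k)\le L(k-1)+2d/k$, and summing over $k$ gives the first claim. For the second, differentiating the polynomial $\mathbb EL_{T_q}$ gives
$$q\,\frac{\mathrm d}{\mathrm dq}\mathbb EL_{T_q}=\mathbb E\sum_{x\in T_q}\big(L_{T_q}-L_{T_q\setminus\{x\}}\big)\le2d.$$
Divide by $q$ and integrate up to $1$. ■

Sauer's lemma bounds $L(n)$ by $d\ln(en/d)$ for $n\ge d$. We now show that $L(n)$ can be much larger than $d$ only if the known labeling problem is correspondingly hard. This is the step that removes logarithms from our results.

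**Theorem 9** *For every $n\ge1$, we have $L(n)\le C(J(n)+d)$. Consequently,*
$$J(n)+L(n)\le C\big(n\kappa(n)+d\big).\tag{4}$$

**Proof** Fix $T$ with $|T|\le n$. Let $p=2^{-12}$, so that $\sqrt p/8=8p$, and let $q=1-e^{-p}$. Let $\sigma$ be a vector of uniform signs on $T$, and let $Y$ be an independent vector with i.i.d. coordinates from $\mu_p$. Products of vectors are taken coordinatewise. Put
$$B=\mathbb E\phi(\sigma Y),\qquad R=\mathbb E\phi(\sigma).$$
Given $\sigma$, the vector $\sigma Y$ has the law of $(p\sigma)^{(1)}$. Hence $J(n)\ge B-pR$.

*Step 1: $B\ge\frac12L_T-Cd$.* Let $\Lambda$ have density $\frac14e^{-|z|/2}$, the law of twice an exponential with a random sign. For all real $a,b$,
$$\mathbb E\max\{a+\Lambda,b\}=\max\{a,b\}+e^{-|a-b|/2}\ge\ln(e^a+e^b).$$
We claim that, for independent copies $\Lambda_i$ and any nonempty $V\subseteq\{0,1\}^k$,
$$\mathbb E\max_{v\in V}\sum_i\Lambda_iv_i\ge\ln|V|.$$
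To see this, split $V$ into $V_0$ and $V_1$ by the last coordinate. By induction and Jensen's inequality, the left side is at least $\mathbb E\max\{\ln|V_1|+\Lambda_k,\ \ln|V_0|\}\ge\ln|V|$. If one of the parts is empty, use $\mathbb E\Lambda_k=0$ instead.

Each $Y_x$ has at least one exponential summand with probability $q$. By (M), keeping only the first summand does not increase $B$. The claim then gives $B\ge\frac12\mathbb EL_{T_q}$, and Lemma 8 finishes the step.

*Step 2: $8pR\le B+L_T$.* Condition on $\sigma$. Apply Lemma 7 to the vectors $\sigma h$ for $h\in H_T$, with offsets $p\langle\sigma,h\rangle$ and fresh signs $\sigma'$. Averaging over $\sigma$ gives
$$\mathbb E\phi(p\sigma+8p\,\sigma\sigma')\le B+L_T.$$
The vector $\sigma\sigma'$ is uniform and independent of $\sigma$. By Jensen's inequality, the left side is at least $8pR$.

Together, the two steps yield
$$J(n)\ge\tfrac78B-\tfrac18L_T\ge\tfrac5{16}L_T-Cd.$$
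This proves the first claim, and Theorem 6 then gives (4). ■

## 5. The error rate of ERM algorithms

We now bound the error of ERM by the two quantities that appear on the left of (4). The next lemma is where deterministic labels are essential.

**Lemma 10** *For $0<\lambda\le1$, we have $\rho(N,\lambda)\le\frac{64}{\lambda}\big(J(\lambda^2N/64)+L(N)\big)$.*

**Proof** Fix a sample as in Definition 3, and let $p=\lambda^2/64$, so that $\sqrt p/8=\lambda/64$. Apply Lemma 7 to the vectors $(\langle s_i,h\rangle)_{i\le N}$, with offsets $p\langle Z,h\rangle$. By homogeneity,
$$\frac{\lambda}{64}\big[\mathbb E\phi(\lambda Z+\Sigma)-\phi(\lambda Z)\big]\le\mathbb E\phi\Big(\sum_iY_is_i\Big)-\phi(pZ)+L(N).$$
All occurrences of a point have the same sign, so $\sum_iY_is_i$ has the law of $(pZ)^{(1)}$. The right side is therefore at most $J(pN)+L(N)$. Now use (2). ■

For a distribution $P$, let $w=(2l-1)P_{\mathcal X}$. A sample $S\sim P^N$ satisfies $\mathbb EZ=Nw$. For real $t$, define
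$$\Psi(t)=\mathbb E\,\phi\big(Nw+t(Z-Nw)\big)-\phi(Nw).$$

**Lemma 11** *For every $P$ and $t\ge2$, we have $\Psi(t)\le4t\,\rho\big(N,\frac1{4t}\big)$.*

**Proof** Let $R(z)=\mathbb E\phi(Nw+z\Sigma)-\phi(Nw)$. This function is finite, convex and nonnegative, and $R(0)=0$.

Let $Z'$ and $\Sigma'$ be formed from an independent sample, with the same signs $\sigma_i$. Then $\pm(Z-Z')$ has the law of $\Sigma-\Sigma'$. Jensen's inequality and convexity give, for $z\ge0$,
$$\Psi(\pm z)\le\mathbb E\phi\big(Nw+z(\Sigma-\Sigma')\big)-\phi(Nw)\le R(2z).$$
For $z\ge4$, write $Nw+z\Sigma=\frac12(Z+2z\Sigma)+\frac12(2Nw-Z)$. By (2),
$$\mathbb E\phi(Z+2z\Sigma)\le\mathbb E\phi(Z)+2z\,\rho\big(N,\tfrac1{2z}\big).$$
Hence
$$R(z)\le z\,\rho\big(N,\tfrac1{2z}\big)+\tfrac12\Psi(1)+\tfrac12\Psi(-1)\le z\,\rho\big(N,\tfrac1{2z}\big)+R(2).$$
Convexity gives $R(2)\le R(z)/2$. Thus $R(z)\le2z\,\rho(N,\frac1{2z})$, and we take $z=2t$. ■

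We also record the classical lower bounds.

**Lemma 12** *For $N\ge d$, we have $\epsilon^{\rm prop}(N)\ge cd/N$. For $0<\epsilon,\delta\le1/100$, we have $m^{\rm prop}(\epsilon,\delta)\ge c(d+\ln(1/\delta))/\epsilon$.*

**Proof** If two distinct members of $H$ agree at some point, these are the lower bounds for realizable learning (Blumer et al., 1989; Ehrenfeucht et al., 1989; Haussler et al., 1994). Otherwise $H=\{h,1-h\}$. Label one point according to $h$ and another according to $1-h$, and give them weights $1/2\pm\gamma$. A proper learner then has excess error $2\gamma$ unless it identifies the heavier point. The standard bounds for a biased coin give the stronger estimates $c/\sqrt N$ and $c\ln(1/\delta)/\epsilon^2$. ■

**Theorem 13 (Characterization of the proper error rate)** *For every class $H$ and every $N\ge d$,*
$$\epsilon^{\rm ERM}(N)\ \asymp\ \epsilon^{\rm prop}(N)\ \asymp\ \kappa(N)+\frac dN\ \asymp\ \frac{\rho(N,1/8)}{N}.$$

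**Proof** Every empirical minimizer $\hat h$ satisfies $\langle Z,\hat h\rangle=\phi(Z)$. Therefore
$$\phi(2Z-Nw)\ge2\phi(Z)-\phi(Nw)+N\,\mathrm{exc}_P(\hat h).$$
Take the supremum over $\hat h$ and then expectations. Since $\mathbb E\phi(Z)\ge\phi(Nw)$, we get $N\,\mathbb E\sup_{\hat h}\mathrm{exc}_P(\hat h)\le\Psi(2)$. Lemmas 11 and 10 now give
$$N\kappa(N)\le N\epsilon^{\rm prop}(N)\le N\epsilon^{\rm ERM}(N)\le8\rho(N,1/8)\le C\big(J(N)+L(N)\big).\tag{5}$$
By (4), the last expression is at most $C(N\kappa(N)+d)$. By Lemma 12, this in turn is at most $CN\epsilon^{\rm prop}(N)$. ■

The following example shows how much the rate can vary between similar classes. The computation is in Appendix A.

**Example 14** *Let $1\le k\le d$, and let $H$ be the class of functions with at most $d$ ones on a domain of $d+k$ points. Its VC-dimension is $d$, and its diameter (the largest number of points on which two members disagree) is $d+k\le2d$. For every $N\ge d$,*
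$$\epsilon^{\rm prop}(N)\asymp\frac dN+k\sqrt{\frac{\ln(2d/k)}{dN}}.$$

## 6. Characterizing the sample complexity of proper learning

To pass from expectations to a prescribed confidence we need a concentration argument. A generic deviation term $\sqrt{\ln(1/\delta)/N}$ is too large for this purpose, as Example 14 shows. Fortunately, the existence of a good known-label learner already limits the variances involved.

Throughout this section, $0<\epsilon,\delta\le1/100$, and we set
$$u=\ln(1/\delta),\qquad n=\Big\lceil m^{\rm known}(\epsilon,\delta)+\frac{d+u}{\epsilon}\Big\rceil,\qquad b=\frac{256\,n\epsilon}{u}.$$
We fix a known-label learner $\mathcal A$ that achieves accuracy $\epsilon$ with confidence $1-\delta$ from $n$ examples. We write $\ell_h(x)=|h(x)-l(x)|$.

**Lemma 15** *For every $P$ and all $h,h'\in H$,*
$$\mathrm{Var}_P(\ell_{h'}-\ell_h)\le b\,\big(\mathrm{exc}_P(h)+\mathrm{exc}_P(h')+4\epsilon\big).$$

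**Proof** Let $g=\ell_{h'}-\ell_h$, and assume that $v=\mathrm{Var}_P(g)$ is positive. For $|z|\le1/4$, let $P_z$ have the same labeling as $P$ and density $1+z(g-\mathbb E_Pg)$ with respect to $P$. This density is at least $1/2$, so
$$\mathrm{KL}(P_z\|P_{z'})\le\chi^2(P_z\|P_{z'})\le2(z-z')^2v.$$
Put $f(z)=-\mathrm{opt}_{P_z}(H)$ and $a_0=\sqrt{u/(16nv)}$.

Suppose that $0<a\le a_0$ and $|z|+a\le1/4$. Then $\mathrm{KL}(P_{z+a}^n\|P_{z-a}^n)\le u/2$. The inequality of Bretagnolle and Huber (1979) states that
$$Q(B)+Q'(B^c)\ge\tfrac12e^{-\mathrm{KL}(Q\|Q')}$$
for all distributions $Q,Q'$ and every event $B$. Here the right side is at least $\frac12\sqrt\delta>2\delta$. Consequently, some member of $H$ has excess error at most $\epsilon$ under both $P_{z+a}$ and $P_{z-a}$. Otherwise the output of $\mathcal A$ would distinguish the two distributions with both error probabilities at most $\delta$. Since $P_z$ is their average,
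$$f(z+a)+f(z-a)-2f(z)\le2\epsilon.\tag{6}$$

Let $\gamma=u/(128n\epsilon)\le1/128$, $k=\lceil\gamma/a_0\rceil$ and $a=\gamma/k$. Sum (6) over $z=ja$ for $|j|<k$, with weights $k-|j|$. This gives
$$f(\gamma)+f(-\gamma)-2f(0)\le2\epsilon k^2\le4\epsilon+\frac{4\epsilon\gamma^2}{a_0^2}=4\epsilon+\frac{\gamma v}{2}.$$
On the other hand, evaluating $h$ under $P_\gamma$ and $h'$ under $P_{-\gamma}$ shows that the left side is at least $\gamma v-\mathrm{exc}_P(h)-\mathrm{exc}_P(h')$. The lemma follows, since $2/\gamma=b$. ■

**Lemma 16** *We have $\kappa(n)\le C\epsilon$, and hence $J(n)+L(n)\le Cn\epsilon$.*

**Proof** Let $k\ge1$ be an integer to be chosen, and let $n'=(k+2)n$. We build a known-label learner that splits $n'$ examples into blocks of size $n$. It runs $\mathcal A$ on each of the first $k$ blocks. On the next block it runs a known-label learner with expected excess error at most $\kappa(n)+\epsilon$. Among the $k+1$ candidates, it returns one with the smallest error on the last block.

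Let $r$ be the least excess error of a candidate. By independence,
$$\mathbb Er\le\epsilon+\delta^k(\kappa(n)+\epsilon).$$
Condition on the candidates, and consider one with excess error $r+\Delta$, where $\Delta\ge r+2\epsilon$. By Lemma 15, the difference between its loss and that of the best candidate has variance at most $3b\Delta$. By Chebyshev's inequality, it is returned with probability at most $3b/(n\Delta)$. The conditional expected excess error is thus at most $2r+2\epsilon+3kb/n$. Since $b/n\le256\epsilon$,
$$\kappa(n')\le Ck\epsilon+2\cdot100^{-k}\kappa(n).$$

The functions $J$ and $L$ are nondecreasing. So (5) at $n$ and (4) at $n'$ give, for a universal constant $C_1$,
$$n\kappa(n)\le C\big(J(n)+L(n)\big)\le C_1\big(n'\kappa(n')+n\epsilon\big).\tag{7}$$
Choose a universal $k$ with $2C_1(k+2)100^{-k}\le1/2$. The last two displays then give $\kappa(n)\le C\epsilon+\kappa(n)/2$, which is the first claim. The second follows from (4) and $d\le n\epsilon$. ■

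**Theorem 17 (The value of a known labeling)** *For every class $H$ of VC-dimension $1\le d<\infty$ and all $0<\epsilon,\delta\le1/100$,*
$$m^{\rm ERM}(\epsilon,\delta)\ \asymp\ m^{\rm prop}(\epsilon,\delta)\ \asymp\ m^{\rm known}(\epsilon,\delta)+\frac{d+\ln(1/\delta)}{\epsilon}.$$

**Proof** By Lemma 12 and the trivial inequalities, it remains to show that $m^{\rm ERM}(\epsilon,\delta)\le Cn$. Let $N\ge64n$, $\lambda=\sqrt{n/N}$ and $t=1/(4\lambda)\ge2$. Lemmas 10, 8 and 16 give
$$\frac{\rho(N,\lambda)}{N}\le\frac{64}{\lambda N}\big(J(n)+L(n)+4d\ln(1/\lambda)\big)\le C\epsilon\lambda\ln(e/\lambda).\tag{8}$$

Fix $P$ and some $h^*\in H$ with $\mathrm{exc}_P(h^*)\le\epsilon/4$. For $S\sim P^N$, put
$$\Delta_h=\big(\mathrm{Err}_P(h)-\mathrm{Err}_P(h^*)\big)-\big(\mathrm{Err}_S(h)-\mathrm{Err}_S(h^*)\big)=\langle Z/N-w,\,h-h^*\rangle,$$
$$\Xi=\sup_{h\in H}\big[t\Delta_h-\mathrm{exc}_P(h)\big],\qquad W=\sup_{h\in H}\frac{\epsilon\,\Delta_h}{\epsilon+\mathrm{exc}_P(h)}.$$
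Then $\mathbb E\,\Xi=\Psi(t)/N$ and $\Xi\ge-\epsilon/4$. The inequality $t\Delta_h\le\Xi+\mathrm{exc}_P(h)$ therefore implies $tW\le\Xi+2\epsilon$. By Lemma 11 and (8),
$$\mathbb EW\le\frac{4\rho(N,\lambda)}{N}+8\lambda\epsilon\le C\epsilon\lambda\ln(e/\lambda).$$

We use the following form of Talagrand's inequality (Bousquet, 2002). Let $W$ be a supremum of empirical means, over $N$ i.i.d. points, of centered functions that are bounded by $2$ in absolute value and have variance at most $v$. Then, with probability at least $1-e^{-u}$,
$$W\le2\,\mathbb EW+\sqrt{2vu/N}+3u/N.$$
By Lemma 15, we may take $v=5b\epsilon$. Then $vu/N=1280\,\epsilon^2\lambda^2$, and also $u/N\le\epsilon\lambda^2$. So $W\le C\epsilon\lambda\ln(e/\lambda)$ with probability at least $1-\delta$. This is at most $\epsilon/4$ whenever $N/n$ exceeds a universal constant.

On this event, an empirical minimizer $\hat h$ with excess error $r$ satisfies
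$$r-\epsilon/4\le\Delta_{\hat h}\le(\epsilon+r)/4.$$
Hence $r\le2\epsilon/3$. ■

**Corollary 18** *There is a universal constant $C$ such that $m^{\rm known}(\epsilon,\delta)\asymp m^{\rm prop}(\epsilon,\delta)$ whenever $m^{\rm prop}(\epsilon,\delta)\ge C(d+\ln(1/\delta))/\epsilon$.*

Thus every lower bound for deterministic labels that is sufficiently far above the realizable bound remains valid for proper learners that know the labeling. This includes bounds that were proved by hiding the labels, such as the set-shattering bound of Ben-David and Urner (2014, Theorem 7).

## 7. Discussion of a fixed labeling

So far, all sample complexities were taken in the worst case over labelings. When a particular predictor is to be distilled, only one labeling matters. Let $m_l^{\rm known}$ and $m_l^{\rm ERM}$ be defined as before, but only for distributions with labeling $l$. Our comparison survives at the cost of one logarithm.

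**Theorem 19** *For every class $H$, every labeling $l$ and all $0<\epsilon,\delta\le1/100$,*
$$m_l^{\rm ERM}(\epsilon,\delta)\le C\Big(m_l^{\rm known}(\epsilon,\delta)+\frac{d\ln(1/\epsilon)+\ln(1/\delta)}{\epsilon}\Big).$$

**Proof** Restrict the definitions of $\kappa$, $\rho$ and $J$ to distributions, samples and vectors that are compatible with $l$. In the proof of the upper bound of Theorem 17, only Theorem 9 involves other labelings. It enters through (4), which is used twice, both times in Lemma 16.

Now let $n$ be the ceiling of the expression in parentheses above. Sauer's lemma gives $L(n)\le d\ln(en/d)\le2n\epsilon$. This bound and Theorem 6 imply (7), and then also the second claim of Lemma 16. The rest of the proof is unchanged. ■

Here the logarithm is necessary. Take $H_d$ on an infinite domain and $l\equiv0$. A known-label learner needs no examples. Under the uniform distribution on about $d/(2\epsilon)$ points, however, an empirical minimizer may label $d$ unseen points with $1$. A coupon collector argument shows that order $d\ln(1/\epsilon)/\epsilon$ examples are needed to prevent this (see Auer and Ortner, 2007). Theorem 17 shows that such examples come at a price. Whenever poor tie-breaking makes ERM slow on one labeling, every proper learner is comparably slow on some labeling.

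The additive term in Theorem 17 cannot be dropped either, since a class that shatters its whole domain has $m^{\rm known}=0$. Our results do not determine $m^{\rm known}$ when it is far below $(d+\ln(1/\delta))/\epsilon$, and they say nothing about classes of infinite VC-dimension. These are the only regimes in which revealing the labeling can save a proper learner more than a constant factor in the worst case.

## Appendix A. Proof of Example 14

**Proof** Let $s=d+k$ and $\alpha=\ln(es/k)$. Then $\alpha\asymp\ln(2d/k)$ and $k\alpha\le s\le2d$. By Theorem 13, it suffices to show that
$$\rho(N,1/8)\asymp d+k\sqrt{N\alpha/d}.$$
Let $\psi(v)$ be the sum of the $k$ smallest coordinates of $v$, and let $v^+$ be the coordinatewise positive part. For this class,
$$\phi(v)=\sum_xv_x^+-\psi(v^+).$$
Given a sample, put $z=Z/8$. The coordinates $\Sigma_x$ are independent, and $\Sigma_x$ is a sum of $|Z_x|$ independent signs.

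**Upper bound** We treat the two terms of $\phi$ separately. By symmetry of $\Sigma_x$ and the inequality $y^+\le4e^{y/4}$,
$$\mathbb E(z_x+\Sigma_x)^+-z_x^+=\mathbb E(\Sigma_x-|z_x|)^+\le4\exp\big(|Z_x|/32-|Z_x|/32\big)=4.$$
So the first term contributes at most $4s$ to (2).

Let $\tilde\Sigma_x=\Sigma_x$ if $z_x>0$, and $\tilde\Sigma_x=0$ otherwise. Then $(z+\Sigma)^+\ge z^++\tilde\Sigma$. Let $M=N/d$. The $k$ smallest coordinates of $Z^+$ are at most $M$. Hence every set $A$ of $k$ points satisfies
$$\sum_{x\in A}z_x^+\ge\psi(z^+)+\frac18\sum_{x\in A}(Z_x^+-M)^+.$$
With $B_x=-\tilde\Sigma_x-(Z_x^+-M)^+/8$, it follows that
$$\psi(z^+)-\psi\big((z+\Sigma)^+\big)\le\max_{|A|=k}\sum_{x\in A}B_x.$$
For $0<\beta\le1/4$,
$$\mathbb Ee^{\beta B_x}\le\exp\big(\beta^2Z_x^+/2-\beta(Z_x^+-M)^+/8\big)\le e^{\beta^2M/2}.$$
There are at most $e^{k\alpha}$ sets $A$, so the expected maximum is at most $k\alpha/\beta+k\beta M/2$. The choice $\beta=\min\{1/4,\sqrt{\alpha/M}\}$ bounds this by $4k\alpha+2k\sqrt{M\alpha}$, as required.

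**Lower bound** Theorem 13 already gives $\rho(N,1/8)\ge cd$. Let $j=\lfloor N/s\rfloor$. If $j<\alpha$, then $k\sqrt{N\alpha/d}\le2k\alpha\le4d$, and we are done.

Otherwise, take a sample in which all labels are $1$ and every point occurs $j$ or $j+1$ times. We have $\phi(v)\ge\sum_xv_x-\psi(v)$ for all $v$, with equality at $z$. Therefore
$$\rho(N,1/8)\ge\psi(z)-\mathbb E\psi(z+\Sigma)\ge-\mathbb E\psi(\Sigma)-k/8.$$
Choose $k$ disjoint groups of $r=\lfloor s/k\rfloor\ge2$ points each. Then $-\psi(\Sigma)$ is at least the sum, over the groups, of the largest value of $-\Sigma_x$ in the group. We use the standard fact that the expected maximum of $r\ge2$ independent sums of at least $j\ge\ln r$ signs is at least $c\sqrt{j\ln r}$. Since $\ln r\asymp\alpha$ and $j\ge N/(4d)$,
$$\rho(N,1/8)\ge ck\sqrt{N\alpha/d}-k/8.$$
Combining this with $\rho(N,1/8)\ge cd$ completes the proof. ■
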